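# SHARP VARIANCE RATES IN ON-POLICY DISTILLATION BY TEACHER REVERSAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In on-policy distillation (OPD), a teacher scores the tokens of a student rollout, and a credit rule turns this feedback into a gradient estimate. Anonymous (2026) proved that the worst-case variance at horizon $T$ is $\Theta(T^2)$ for token-local credit and $\Theta(T^3)$ for full-return and reward-to-go (RTG). Their lower bounds expand each estimator in the Walsh basis. We give a shorter proof that pairs a teacher with its reversal and averages the two variances. The cross term cancels, so one identity yields all three lower bounds, with the original constants and a better one for token-local. One further covariance estimate shows that each of the two teachers attains all three rates simultaneously.

## 1 INTRODUCTION

On-policy distillation fits an autoregressive student to a teacher along sequences that the student samples (Agarwal et al., 2024; Gu et al., 2024). Each token supplies a score, which is the gradient of its student log-probability, and a feedback value, which is its student–teacher log-ratio. Token-local credit weights a score by the feedback at its own position. RTG adds all later feedback, and full-return adds the earlier feedback as well.

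Anonymous (2026), called *the source paper* below, determines how fast the variance of these rules can grow. Its Theorem 4 gives matching upper and lower bounds, and its Theorem 5 exhibits one instance with all three rates. The upper bounds follow from a short, standard argument. Most of the work lies in the lower bounds, where the feedback must be a log-ratio of normalized distributions. For example, nonzero constant feedback would give cubic sequence variance immediately, but two distributions with full support cannot produce it.

Our key observation is that *the average of two log-ratios can be a nonzero constant*. Tilt a uniform binary student in two opposite directions. The resulting teachers give feedback $a+f_t$ and $a-f_t$, with $a>0$, while the rollout law and the scores stay the same. Every credit rule is linear in the feedback. By the parallelogram law, the average of the two variances equals the variance under feedback $a$ plus the variance under feedback $f_t$. The first part gives both cubic bounds, and the second gives the quadratic bound.

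**Contributions.**

- **One identity for three lower bounds.** We prove Theorem 4 of the source paper in full. The only variances we evaluate are those of weighted sums of independent signs.
- **One instance with explicit constants.** We recover its Theorem 5 for the original teacher. We also show that the reversed teacher alone meets all three explicit lower bounds for every $T\ge2$.

## 2 BACKGROUND AND MOTIVATION

**Known upper bounds.** Full-return and RTG are the REINFORCE and GPOMDP estimators with log-ratio rewards (Williams, 1992; Baxter & Bartlett, 2001). For OPD, Fu et al. (2026) bound token-level variance by $O(T^2)$ and sequence-level variance by $O(T^4)$. The source paper lowers the second bound to $O(T^3)$ through orthogonality of scores, a standard tool in policy-gradient analysis (Papini et al., 2022; Yuan et al., 2022). We include that argument for completeness and claim no novelty for it.

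**Known lower bounds.** Preiss et al. (2019) bound the second moment of REINFORCE from below in scalar linear-quadratic control, where rewards carry no normalization constraint. For OPD, the only matching lower bounds we know are those of the source paper. It uses a prefix-independent teacher for the sequence rules and a *persistent-sign* teacher, which remembers the first token, for token-local. Its Appendix G.2 handles larger vocabularies with the same two types of teacher, using an odd–even decomposition for the first and conditioning for the second. That decomposition relies on two parts of the estimator being uncorrelated. They are correlated under the persistent-sign teacher, and the source paper proves its common-instance theorem by further Walsh expansions.

**What changes here.** We take the student, the persistent-sign teacher, the constants, and the matrix notation from the source paper. The new step is to average over that teacher and its reversal, which removes the correlation whatever its value. The parallelogram law is classical. So is the fact, used for the common instance, that products of independent uniform signs have nonnegative means. It is the noninteracting case of an inequality of Griffiths (1967).

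## 3 SETTING

Let $\pi_\theta$, $\theta\in\mathbb R^d$, be an autoregressive student and $q$ a teacher, both on the alphabet $\{-1,1\}$. A rollout consists of tokens $X_t\sim\pi_{\theta_0}(\cdot\mid H_t)$ for $1\le t\le T$, where $H_t=(X_1,\dots,X_{t-1})$. Feedback and scores are

$$r_t=\log\frac{\pi_{\theta_0}(X_t\mid H_t)}{q(X_t\mid H_t)},\qquad s_t=\nabla_\theta\log\pi_\theta(X_t\mid H_t)\big|_{\theta=\theta_0}.$$

A mask $A\in\{0,1\}^{T\times T}$ defines the estimator

$$G_A=\sum_{t,u=1}^T A_{tu}\,r_u s_t. \tag{1}$$

Write $w_t=\sum_u A_{tu}$ for its row sums. The three rules are as follows.

| Rule | $A_{tu}=1$ when | $w_t$ | Number of ones |
|---|---|---|---|
| Token-local | $u=t$ | $1$ | $T$ |
| Full-return | always | $T$ | $T^2$ |
| RTG | $u\ge t$ | $T-t+1$ | $T(T+1)/2$ |

**Definition 1** (Bounded binary class)**.** Let $c\in(0,1/2)$ and $R,S>0$. The class $\mathcal C_T(c,R,S)$ consists of the student–teacher pairs with three properties:

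1. The student conditionals are normalized and differentiable near $\theta_0$.
2. At each reachable prefix, all next-token probabilities of $\pi_{\theta_0}$ and $q$ lie in $[c,1-c]$.
3. Almost surely, $|r_t|\le R$ and $\|s_t\|_2\le S$ for all $t$.

Prefix dependence and parameter sharing are unrestricted. For each rule, let $V_{\rm tok}(T)$, $V_{\rm full}(T)$, or $V_{\rm rtg}(T)$ denote the supremum over this class of $\mathrm{Var}_{\rm tr}(G_A)=\mathbb E\|G_A-\mathbb EG_A\|_2^2$.

## 4 SHARP HORIZON RATES

The bounds involve the positive constants

$$\alpha=\tfrac12\min\{S,1\},\qquad \delta=\tfrac14\min\Big\{R,\ \log\frac{1-c}{c}\Big\},\qquad a=\log\cosh\delta .$$

**Theorem 2** (Sharp worst-case rates)**.** *Let $c\in(0,1/2)$, $R,S>0$, and $T\ge2$. Then*

$$\frac{\alpha^2\delta^2}{4}T^2\le\alpha^2\delta^2(T-1)^2\le V_{\rm tok}(T)\le R^2S^2T^2,$$

$$\alpha^2a^2T^3\le V_{\rm full}(T)\le R^2S^2T^3,$$

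$$\frac{\alpha^2a^2}{3}T^3\le V_{\rm rtg}(T)\le\frac{R^2S^2}{2}T^2(T+1)\le R^2S^2T^3 .$$

*These bounds remain true when total variance is replaced by the largest coordinate variance or by the operator norm of the covariance.*

This contains Theorem 4 of the source paper, which assumes $T\ge4$ and has the token-local lower bound $\alpha^2\delta^2T^2/4$.

The lower bounds use one student and a mirror pair of teachers. Set $\varepsilon_1=1$ and $\varepsilon_t=X_1$ for $t\ge2$, so that $\varepsilon_t$ is a function of $H_t$. With a scalar parameter and $\theta_0=0$, define

$$\pi_\theta(x\mid H_t)=\frac{e^{\alpha\theta x}}{2\cosh(\alpha\theta)},\qquad q^{\pm}(x\mid H_t)=\frac{e^{\mp\delta\varepsilon_t x}}{2\cosh\delta}. \tag{2}$$

Here $q^-$ is the persistent-sign teacher and $q^+$ is its reversal. All positions share the single parameter $\theta$, and all conditionals have full support. At every prefix, each teacher differs from the uniform student $\pi_0$ by a tilt of the fixed size $\delta$.

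**Theorem 3** (One instance for all three rules)**.** *Both pairs in (2) lie in $\mathcal C_T(c,R,S)$ for every $T$.*

*(a) For every $T\ge2$, the variances under $q^+$ satisfy all the bounds of Theorem 2.*

*(b) Under $q^-$, the token-local, full-return, and RTG variances are $\Theta(T^2)$, $\Theta(T^3)$, and $\Theta(T^3)$.*

Part (b) is Theorem 5 of the source paper. Appendix A compares the arguments, Appendix B proves Theorem 2, and Appendix C proves Theorem 3.

## 5 CONCLUSION

Averaging over a teacher and its reversal separates two sources of variance. The normalizing constant of the teacher acts as a constant reward and gives the cubic rates. The teacher's memory of the first token gives the quadratic rate. Neither conclusion requires the exact variance of a sequence estimator. The source paper's exact sequence-variance formulas and its results on prefix controls are separate statements that we do not revisit.

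## A PROOF ARCHITECTURE

The proofs below rely on no cited result. The table shows which steps of the source paper they replace. Equation numbers in the middle column refer to that paper.

| Claim | Source paper | This paper |
|---|---|---|
| Upper bounds | Score orthogonality and Cauchy–Schwarz | The same |
| Full-return and RTG lower bounds | A separate prefix-independent teacher, with Walsh expansions (75) and (77) | First term of identity (4) |
| Token-local lower bound | Walsh expansion (81) and the estimate (83) against cancellation | Second term of identity (4) |
| Common instance | Degree-three Walsh expansions (85)–(87) | One covariance bound for all three rules |

## B PROOF OF THE SHARP RATES

### B.1 Universal upper bounds

Differentiating $\sum_x\pi_\theta(x\mid H_t)=1$ gives $\mathbb E[s_t\mid H_t]=0$. Earlier scores are functions of $H_t$, so $\mathbb E\langle s_v,s_t\rangle=0$ for $v<t$. Apply Cauchy–Schwarz to the sum over $u$ in (1), and then use this orthogonality:

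$$\mathrm{Var}_{\rm tr}(G_A)\le\mathbb E\|G_A\|_2^2\le R^2T\sum_u\mathbb E\Big\|\sum_tA_{tu}s_t\Big\|_2^2\le R^2S^2T\sum_{t,u}A_{tu}^2 .$$

The last sum is the number of ones in $A$, which gives the three upper bounds.

### B.2 Lower bounds by teacher reversal

Under (2), the tokens are independent uniform signs, and

$$s_t=\alpha X_t,\qquad r_t^\pm=a\pm\delta\varepsilon_tX_t .$$

Both pairs belong to $\mathcal C_T(c,R,S)$. Indeed, $|s_t|=\alpha\le S$. Since $\cosh\delta\le e^\delta$, we have $|r_t^\pm|\le2\delta\le R$. The student probabilities equal $1/2$, and each teacher probability is at least $1/(1+e^{2\delta})\ge c$.

Substituting into (1) gives

$$G_A^\pm=\alpha(aL\pm\delta Q),\qquad L=\sum_tw_tX_t,\qquad Q=\sum_{t,u}A_{tu}X_t\varepsilon_uX_u. \tag{3}$$

The supremum over the class is at least the average over these two members. In that average the cross terms cancel:

$$B_A:=\frac{\mathrm{Var}(G_A^+)+\mathrm{Var}(G_A^-)}2=\alpha^2a^2\sum_tw_t^2+\alpha^2\delta^2\,\mathrm{Var}(Q), \tag{4}$$

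where we used $\mathrm{Var}(L)=\sum_tw_t^2$. Both terms are nonnegative, and we keep one for each rule.

- For full-return, $\sum_tw_t^2=T^3$.
- For RTG, $\sum_tw_t^2=1^2+\dots+T^2\ge T^3/3$.
- For token-local, $Q=\sum_t\varepsilon_t=1+(T-1)X_1$, so $\mathrm{Var}(Q)=(T-1)^2\ge T^2/4$.

These are the three lower bounds.

Finally, the largest coordinate variance and the covariance operator norm are at most the total variance, and both equal it for the scalar pairs (2). This proves Theorem 2. □

## C PROOF FOR THE COMMON INSTANCE

Class membership was checked in Appendix B.2, so the upper bounds of Theorem 2 apply to both pairs. Since $\mathbb EL=0$, equations (3) and (4) give

$$\mathrm{Var}(G_A^\pm)=B_A\pm2\alpha^2a\delta\,\mathbb E[LQ],\qquad \mathbb E[LQ]=\sum_{v,t,u}w_vA_{tu}\,\mathbb E[X_vX_t\varepsilon_uX_u].$$

A product of tokens has mean $1$ if each index occurs an even number of times, and mean $0$ otherwise. Hence $\mathbb E[LQ]\ge0$ and $\mathrm{Var}(G_A^+)\ge B_A$. The lower bounds on $B_A$ from Appendix B.2 now prove (a).

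For (b), the product $X_vX_t\varepsilon_uX_u$ has nonzero mean only when $u\ge2$ and $\{v,t\}=\{1,u\}$. There are $2(T-1)$ such triples, so

$$0\le\mathbb E[LQ]\le2T\max_vw_v .$$

For token-local, this is $O(T)$ while $B_A=\Omega(T^2)$. For full-return and RTG, it is $O(T^2)$ while $B_A=\Omega(T^3)$. Subtracting the cross term therefore preserves all three rates, which proves Theorem 3. □
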